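# Fast-Forwarding Low-Rank Learning via Heavy Ball Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent from a small initialization recovers a low-rank matrix even when the model is large enough to overfit. Its iteration count, however, grows at least linearly with the condition number $\kappa$ of the target. To our knowledge, it has been open whether momentum can reduce this to $\sqrt\kappa$ without losing the bias toward low rank. We prove that Polyak's Heavy Ball method does so, with a constant step size, a fixed momentum schedule, and no restarts or injected noise. For fully over-parameterized matrix sensing, it recovers a rank-$r$ positive semidefinite $d\times d$ matrix in $\tilde O(\sqrt\kappa)$ iterations from $\tilde O(dr^2)$ Gaussian measurements, and the surplus directions stay at their initial scale. For unregularized rectangular matrix factorization, it needs $\tilde O(\sqrt\kappa)$ iterations from a small Gaussian initialization at every width $k\ge r$. The best earlier global bound we know for this problem is linear in $\kappa$. The proofs rest on a matrix form of a scalar growth argument of Wang and Abernethy.

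## 1 Introduction

The Heavy Ball method (Polyak, 1964) is routinely used to train over-parameterized models. Two things are then expected of it. It should be faster than gradient descent, and it should still select a solution that generalizes. These demands can conflict, because momentum that is large enough to speed up the flat directions makes the steep directions oscillate. We show that both are met in two basic non-convex problems.

The first problem is over-parameterized matrix sensing,

$$\min_{U\in\mathbb R^{d\times k}} f(U):=\tfrac14\|\mathcal A(UU^\top)-\mathcal A(M)\|_2^2,\qquad k\ge d. \tag{1}$$

Here $M\succeq0$ has rank $r$, and $\mathcal A$ is a linear map from symmetric matrices to $\mathbb R^m$. The condition number $\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue of $M$. If the kernel of $\mathcal A$ contains a nonzero positive semidefinite matrix, then (1) has global minimizers arbitrarily far from $M$. Recovery therefore depends on the path the algorithm takes. Gradient descent from a small initialization takes a good path, but slowly (Li et al., 2018; Stöger and Soltanolkotabi, 2021). We show that Algorithm 1 recovers $M$ in $\tilde O(\sqrt\kappa)$ iterations. Throughout, $\tilde O$ hides logarithms of the dimensions, $\kappa$, the inverse accuracy and the inverse failure probability.

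The second problem is rectangular matrix factorization,

$$\min_{W_1\in\mathbb R^{d_1\times k},\,W_2\in\mathbb R^{d_2\times k}} f(W_1,W_2):=\tfrac12\|W_1W_2^\top-A\|_F^2 . \tag{2}$$

This is the loss of a two-layer linear network with whitened inputs. Z. Xu et al. (2024) asked whether momentum gives a faster global rate for (2). For Nesterov's method they obtained a bound linear in $\kappa$, which they report as the best known for first-order methods. We obtain $\tilde O(\sqrt\kappa)$, with no polynomial factor in the rank or the dimensions.

Our starting point is an observation of Wang and Abernethy (2020), made for phase retrieval and cubic regularization. Along a growing direction, the Heavy Ball recursion can be read as a one-step multiplicative update with an improved growth factor. We show that an exact version of this holds for matrices, with a symmetric growth factor. This lets us repeat their picture of growth followed by a benign regime at every scale of the spectrum.

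> **Algorithm 1: Heavy Ball with a staircase schedule**
> 1. Required: step size $\eta$ and a positive integer $L$.
> 2. Init: $w_0=w_{-1}$. Let $t_j=(2^j-1)L^3$.
> 3. For epoch $j=0,1,\dots$ and $t\in I_j:=\{t_j,\dots,t_{j+1}-1\}$, set $\beta_t=1-2^{-j}$ and
> $$w_{t+1}=w_t-\eta\nabla f(w_t)+\beta_t(w_t-w_{t-1}).$$

## 2 More related works

**Heavy Ball.** With fixed parameters, Heavy Ball does not accelerate on the class of smooth strongly convex functions (Goujaud et al., 2023). For fixed $\beta$ and vanishing step size, it follows a rescaled gradient flow (Kovachki and Stuart, 2021). Outside that limit momentum can change the implicit bias, as Papazov et al. (2024) show for diagonal networks. The relevant quantity for us is $\eta\|M\|/(1-\beta)^2$, which reaches order $\kappa/L^2$ and so is not small. Our schedule is a staircase version of the familiar choice $1-\beta_t\approx a/t$ (Su et al., 2016). From Wang and Abernethy (2020) we use only the idea of their Lemma 1. We do not use their Theorem 1, which carries an erratum.

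**Matrix sensing.** Gunasekar et al. (2017) raised the question of implicit regularization in (1). Li et al. (2018) proved recovery by gradient descent when the restricted isometry constant is $\tilde O(\kappa^{-3}r^{-1/2})$. Stöger and Soltanolkotabi (2021) allow every $k\ge r$ and a constant of order $\kappa^{-2}r^{-1/2}$. At full width they need $\tilde O(\kappa^3)$ iterations. Jin et al. (2023) analyze the incremental learning of components, and Wind (2023) treats gradient descent as a perturbed gradient flow.

X. Xu et al. (2023) obtain a polylogarithmic iteration count by inverting a preconditioner at every step. Their sample size is polynomial in $\kappa$, and they list the removal of this dependence as open. Ours depends on $\kappa$ only logarithmically. Working scale by scale to avoid such factors is an idea used for matrix completion by Jain and Netrapalli (2015).

**Matrix factorization.** For (2), global bounds of order $\kappa^4$ and $\kappa^3$ are known for gradient descent (Ye and Du, 2021; Jiang et al., 2023), and of order $\kappa^2$ for alternating gradient descent (Ward and Kolda, 2023). The bound of Z. Xu et al. (2024) is $\tilde O(k\kappa/(k-r+1))$, and it requires one factor to start at a large sketch of $A$. Other guarantees for momentum are local (Li and Lin, 2020) or concern wide networks that stay near their initialization (Wang et al., 2021). Zhang and Peyré (2026) study Heavy Ball on two-layer linear networks through the joint covariance of positions and velocities.

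## 3 Over-parameterized matrix sensing

### 3.1 Preliminaries

Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of $M$, let $\lambda_i=0$ for $i>r$, and let $\kappa=\lambda_1/\lambda_r$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The map $\mathcal A$ has the restricted isometry property (RIP) with constant $\delta$ if

$$\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2\quad\text{for all symmetric }X\text{ of rank at most }4r.$$

Put $\mathcal S=\mathcal A^*\mathcal A$, $Z_t=U_tU_t^\top$, $D_t=M-Z_t$ and $H_t=\eta\,\mathcal SD_t$. Heavy Ball on (1) reads

$$U_{t+1}=U_t+H_tU_t+\beta_t(U_t-U_{t-1}). \tag{3}$$

For a positive increasing sequence with $a_{t+1}\ge(1+\theta)a_t+\beta(a_t-a_{t-1})$, Wang and Abernethy (2020) derive the growth factor $1+\theta+\beta\theta/(1+\theta)$. The matrix counterpart is the Riccati form of the recurrence (3).

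**Lemma 1.** *Let $K_{-1}=0$ and*

$$K_t=H_t+\beta_tK_{t-1}(I+K_{t-1})^{-1}. \tag{4}$$

*As long as the inverses exist, $K_t$ is symmetric and $U_{t+1}=(I+K_t)U_t$. If $\gamma=1-\beta_t\in(0,1]$ and $\|K_{t-1}\|\le\gamma/2$, then $\beta_t\|(I+K_{t-1})^{-1}\|\le1-\gamma/2$.*

The lemma shows that (4) is stable when $\|H_t\|\ll\gamma^2$. This condition involves the current residual, which shrinks, rather than the largest curvature, which does not. If $H_t$ also varies slowly, then $K_t\approx H_t/\gamma$, so one Heavy Ball step does the work of $1/\gamma$ gradient steps. Each time the residual falls by a factor of four, we can afford to halve $\gamma$. This suggests measuring progress by the effective time

$$s_t:=\eta\sum_{\ell<t}\frac1{1-\beta_\ell}\;\asymp\;\eta t\Big(1+\frac t{L^3}\Big). \tag{5}$$

The main work is to prove that $H_t$ does vary slowly, although the components already fitted are strongly underdamped.

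### 3.2 Main results

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\mathcal A$ has the RIP with $\delta\le1/(L^2\sqrt r)$, that $\frac1{4L^2}\le\eta\lambda_1\le\frac1{2L^2}$, and that*

$$e^{-cL}\lambda_1I\preceq U_0U_0^\top\preceq\frac{c\lambda_r}{Ld}\,I. \tag{6}$$

*Then there is a time $T\le C\sqrt\kappa\,L^3$, depending only on $\kappa$ and $L$, at which Algorithm 1 applied to (1) satisfies*

$$\|U_TU_T^\top-M\|_F\le Cd\,\|U_0\|^2 .$$

*Moreover, for all $1\le t\le T$ and $1\le i\le d$,*

$$\|U_tU_t^\top-M\|\le\frac{2L}{s_t},\qquad \sigma_i(U_t)\le2\|U_0\|\,e^{\lambda_is_t}.$$

The first of these two bounds gives an error of order $L^6\lambda_1/t^2$ at every time. The second expresses the implicit regularization: beyond the first $r$, no singular value exceeds $2\|U_0\|$ up to time $T$. No separation between the nonzero eigenvalues is assumed. Appendix B contains the proof.

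**Remark 1:** Let $U_0$ have independent $N(0,\alpha^2\lambda_1)$ entries, with $\alpha=e^{-cL/3}$. Let $L\ge C'\log(2dk\kappa/p)$ for a large absolute constant $C'$. By Lemma 4, with probability at least $1-p$, condition (6) holds and the final error is at most $\alpha\lambda_1$. Gaussian measurements have the RIP with high probability once $m\gtrsim dr/\delta^2$ (Candès and Plan, 2011). Hence $m\gtrsim dr^2L^4$ measurements suffice.

**Remark 2:** Theorem 1 also shows that learning is incremental. By Weyl's inequality, $\sigma_i(U_t)^2\ge\lambda_i/2$ once $\lambda_is_t\ge4L$. With the initialization of Remark 1, the bound on $\sigma_i$ excludes this until $\lambda_is_t\gtrsim L$. By (5), the $i$-th component therefore appears at iteration $\Theta(L^3\sqrt{\lambda_1/\lambda_i})$.

**Remark 3:** No other momentum schedule improves the exponent of $\kappa$, as the next proposition shows. Taking $\eta=2/\lambda_1$ in it gives $\Omega(\sqrt\kappa)$ for Heavy Ball and $\Omega(\kappa)$ for gradient descent. A larger constant step size makes the minimizers linearly unstable.

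**Proposition 1.** *Let $\mathcal S$ be the identity and let $U_0=\alpha I$ with $0<\alpha^2<\lambda_r/2$. Run Heavy Ball with any step sizes $\eta_t\in[0,\eta]$ and any $\beta_t\in[0,1]$. If $\|U_TU_T^\top-M\|\le\lambda_r/2$, then*

$$T\ge\frac1{2\sqrt{\eta\lambda_r}}\log\frac{\lambda_r}{2\alpha^2}.$$

*If all $\beta_t=0$, the same bound holds with $\eta\lambda_r$ in place of $\sqrt{\eta\lambda_r}$.*

## 4 Rectangular matrix factorization

### 4.1 Notations

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, padded with zeros. Fix $r\le k$ with $\sigma_r>0$. Let $A_r$ be the best rank-$r$ approximation of $A$, and put $\kappa=\sigma_1/\sigma_r$ and $n=(d_1+d_2)k$.

In the singular bases, $A=\operatorname{diag}(\Lambda,A')$ with $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Following Ye and Du (2021), we use sums and differences of the leading blocks:

$$W_1=\begin{pmatrix}U+B^{0}\\ \sqrt2B^{1}\end{pmatrix},\qquad W_2=\begin{pmatrix}U-B^{0}\\ \sqrt2B^{2}\end{pmatrix}. \tag{7}$$

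The superscripts are labels. Write $B=(B^0,B^1,B^2)$, and let $|B|$ be the Euclidean norm of all its entries. Define $D=\Lambda-UU^\top$ and

$$\mathcal C_UB=\big(2^{-1/2}(B^0U^\top-UB^{0\top}),\ B^1U^\top,\ B^2U^\top\big).$$

The map (7) is $\sqrt2$ times an isometry. Thus Heavy Ball on $f$ is Heavy Ball on $f/2$ in the variables $(U,B)$. The leading block of $W_1W_2^\top-A$ has symmetric part $-(D+B^0B^{0\top})$ and skew part $B^0U^\top-UB^{0\top}$. Expanding all four blocks gives, up to a constant,

$$\tfrac12f=\tfrac14\|D\|_F^2+\tfrac12\langle B^0,DB^0\rangle+\tfrac12|\mathcal C_UB|^2-\langle A',B^1B^{2\top}\rangle+\mathcal R. \tag{8}$$

Here $\mathcal R$ is a fixed linear combination of traces of products of four blocks, at least three of which come from $B$.

### 4.2 Reaching the best low-rank approximation faster

**Theorem 2.** *There are absolute constants $c,c',C>0$ with the following property. Suppose that $\sigma_{r+1}\le c\sigma_r$, that $p\in(0,1)$, and that*

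$$L\ge C\log(n\kappa/p),\qquad \frac1{4L^2}\le\eta\sigma_1\le\frac1{2L^2}.$$

*Initialize both factors with independent $N(0,\alpha^2\sigma_1)$ entries, where $\alpha=e^{-c'L}$. Then there is a time $T\le C\sqrt\kappa\,L^3$, depending only on $\kappa$ and $L$, such that with probability at least $1-p$ Algorithm 1 applied to (2) satisfies*

$$\|W_{1,T}W_{2,T}^\top-A_r\|_F\le\sqrt\alpha\,\sigma_1 .$$

In particular, a matrix of rank $r$ is factored to error $\varepsilon\sigma_1$ in $O\big(\sqrt\kappa\log^3(n\kappa/(p\varepsilon))\big)$ iterations, even at the minimal width $k=r$.

*Proof (sketch; the full proof is in Appendix C).* By (8), $U$ follows Heavy Ball for a symmetric $r\times r$ problem, up to a force of size $O(|B|^2)$. Our proof of Theorem 1 tolerates such a force. The variable $B$ follows a nearly linear Heavy Ball recursion whose operator is almost positive semidefinite and changes slowly. An energy estimate then keeps $|B|$ small. ∎

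## 5 Discussion and conclusion

In both problems, Heavy Ball keeps the incremental, low-rank behavior of gradient descent and reduces the dependence on $\kappa$ to its square root. The reason is that the admissible momentum is governed by the size of the residual, so it can increase as components are fitted.

The results have some limits. The sensing theorem needs $k\ge d$, and its RIP requirement depends logarithmically on the target accuracy. Both theorems describe the iterates only up to a prescribed stopping time. We have not optimized the powers of $L$, and we do not know whether a single constant momentum parameter gives the same guarantees.

## A Simple lemmas

**Proof of Lemma 1.** If $U_t=(I+K_{t-1})U_{t-1}$, then $U_t-U_{t-1}=K_{t-1}(I+K_{t-1})^{-1}U_t$. Substitute this into (3). Symmetry is inherited from $H_t$ and $K_{t-1}$. The last claim follows from $1-\gamma\le(1-\gamma/2)^2$. ∎

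**Proof of Proposition 1.** The iterates are diagonal in an eigenbasis of $M$. As in Lemma 1, the $r$-th diagonal entry satisfies $a_{t+1}=(1+\theta_t)a_t$, where $\theta_{-1}=0$ and

$$\theta_t=\eta_t(\lambda_r-a_t^2)+\frac{\beta_t\theta_{t-1}}{1+\theta_{t-1}}.$$

Let $x=\sqrt{\eta\lambda_r}$. Until $a_t^2$ first reaches $\lambda_r/2$, induction gives $0\le\theta_t\le e^x-1$, because $x^2+1-e^{-x}\le e^x-1$. Without momentum, $\theta_t\le x^2$. The assumed accuracy forces $a_T^2\ge\lambda_r/2$, and both bounds follow. ∎

**Lemma 2.** *Let $\gamma\in(0,1]$, $\beta=1-\gamma$ and $0\le\mu\le\gamma^2$. Let $\mathcal T$ be self-adjoint on a Euclidean space, with spectrum in $[\mu,1/2]$. Define*

$$\mathcal V(x,y)=|x-y|^2+|x-\beta y|^2+2\langle x,\mathcal Ty\rangle .$$

1. *We have $|x-y|^2\le2\mathcal V$, $\ \gamma^2\max(|x|^2,|y|^2)\le4\mathcal V$, and $\langle x,\mathcal Tx\rangle+\langle y,\mathcal Ty\rangle\le\mathcal V$.*
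2. *If $x^+=x-\mathcal Tx+\beta(x-y)+N$, then $\sqrt{\mathcal V(x^+,x)}\le\big(1-\frac{\mu}{12\gamma}\big)\sqrt{\mathcal V(x,y)}+\sqrt2|N|$.*
3. *Halving $\gamma$ at most doubles $\mathcal V(x,y)$.*

*Proof.* Work in an eigenbasis of $\mathcal T$, and consider one coordinate with eigenvalue $a$. Put $v=x-y$ and $v'=x-\beta y$. Then

$$\mathcal V=(1-a)v^2+v'^2+a(x^2+y^2).$$

Item 1 follows from $\gamma x=v'-\beta v$ and $\gamma y=v'-v$. Halving $\gamma$ replaces $v'$ by $(v+v')/2$, which gives item 3.

For item 2, first let $N=0$. One step multiplies $q=vv'+axy$ by exactly $\beta$, and $\mathcal V=2q+\gamma^2y^2$. Hence

$$\mathcal V(x,y)-\mathcal V(x^+,x)=\gamma\big[(2-\gamma-a)v^2+a(x^2+y^2)\big]\ge\frac{\mu}{6\gamma}\mathcal V(x,y).$$

The inequality uses $\mathcal V\le3v^2+2\gamma^2y^2+a(x^2+y^2)$. Sum over the coordinates. The case $N\neq0$ follows because $\sqrt{\mathcal V}$ is a norm and $\mathcal V(N,0)=2|N|^2$. ∎

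Define the unitarily invariant norm $\|X\|_\sharp=\|X\|_F+\|X\|_*/\sqrt{2r}$. It is at most $2\|X\|_*$. If $X$ has rank at most $2r$, it is also at most $2\|X\|_F$.

**Lemma 3.** *Assume the RIP. Let $P$ be an orthogonal projector of rank at most $r$, let $Q=I-P$, and let $\mathcal PX=X-QXQ$. The operator $\mathcal G=\mathcal P\mathcal S\mathcal P$ has spectrum in $[1-\delta,1+\delta]$ on the range of $\mathcal P$. For symmetric $X,F,Y$,*

$$\|\mathcal SX-X\|\le\delta\|X\|_\sharp,\qquad\|\mathcal P(\mathcal SX-X)\|_F\le\delta\|X\|_\sharp, \tag{9}$$

$$\|\mathcal P\mathcal SX\|_F\le2\|PX\|_F+\delta\|X\|_\sharp, \tag{10}$$

$$\|\mathcal P\mathcal S(FY+YF)\|_F\le2\|PF\|_F\|Y\|+2\|F\|\big(\|PY\|_F+\delta\|Y\|_\sharp\big). \tag{11}$$

*Proof.* This is the standard shelling argument. By polarization, $|\langle Y,\mathcal SX-X\rangle|\le\delta\|X\|_F\|Y\|_F$ when both ranks are at most $2r$. Split a general $X$ into blocks $X_1,X_2,\dots$ of $2r$ eigenvalues, in order of decreasing modulus. Then $\|X_{a+1}\|_F\le\|X_a\|_*/\sqrt{2r}$, so $\sum_a\|X_a\|_F\le\|X\|_\sharp$.

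Matrices in the range of $\mathcal P$ have rank at most $2r$, which gives the claim about $\mathcal G$. Testing against them, and against matrices of rank one, gives (9). Since $\|\mathcal PX\|_F\le2\|PX\|_F$, we obtain (10) and then (11). ∎

**Lemma 4.** *Let $G$ be a standard Gaussian $a\times k$ matrix with $a\le k$. Then $\sigma_a(G)\ge p/(2a^{3/2})$ with probability at least $1-p/2$. A standard Gaussian vector in $\mathbb R^n$ has squared norm at most $2n/p$ with probability at least $1-p/2$.*

*Proof.* The distance from a given row to the span of the others is below $y$ with probability at most $y$. Also, $\sigma_a(G)$ is at least $a^{-1/2}$ times the smallest of these distances. A union bound gives the first claim. The second is Markov's inequality. ∎

## B Proof of Theorem 1

Replacing $U$ by $\sqrt\eta\,U$ and $M$ by $\eta M$, we may take $\eta=1$. Define

$$\nu=L^{-2},\qquad\gamma_j=2^{-j},\qquad\rho_j=\nu\gamma_j^2,\qquad z_-=\lambda_{\min}(Z_0),\qquad z_+=\|Z_0\|.$$

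Then $|I_j|\rho_j/\gamma_j=L$, and $s_t\le\frac43L/\rho_j$ for $t\le t_{j+1}$. For use in Appendix C, we allow a small force $\xi_t$ in the update:

$$U_{t+1}=U_t+H_tU_t+\beta_t(U_t-U_{t-1})+\xi_t. \tag{12}$$

**Proposition 2.** *There are absolute constants $c_0,C>0$ and $C_0\ge1$ with the following property. Let $\|M\|\le\nu/2$, $\delta\sqrt r\le\nu$, $C_0\rho_J<\lambda_r$ and $T=t_{J+1}-1$. Suppose that, for some $\omega$,*

$$e^{-c_0L}\le z_-\le z_+\le\frac{\rho_J}{Ld},\qquad0\le\omega\le\frac{\nu\rho_J^2}d,\qquad\|\xi_t\|\le\frac{\omega\gamma_J\sqrt{z_-}}{40}. \tag{13}$$

*Then the following hold for all $j\le J$ and $t\in I_j$.*

*(a) $\|D_t\|\le\rho_j$, $\ \lambda_{\min}(Z_t)\ge z_-/8$, and $\lambda_i(Z_t)\le2z_+e^{2\lambda_is_t}$ for every $i$.*

*(b) $D_t\succeq-(C\rho_j/L)I$, $\ \|D_{t+1}-D_t\|\le C\nu\gamma_j\rho_j$, and $\|U_{t+1}-U_t\|\le C\rho_j/L$.*

*(c) $\|D_T\|_F\le Cd(z_++\omega/\rho_J)$.*

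To deduce Theorem 1, take $\omega=0$ and let $J$ be the least integer with $4^J>4C_0\kappa$. Then $C_0\rho_J<\lambda_r\le8C_0\rho_J$ and $T\le8\sqrt{C_0\kappa}\,L^3$. For small $c$, condition (6) gives $z_+\le\rho_J/(Ld)$. It also gives $L/c\le e^{cL}$, so $z_-\ge e^{-cL}/(4L^2)\ge e^{-c_0L}$. Thus (13) holds, and (a) and (c) are the assertions of the theorem.

**Conventions.** The symbol $\lesssim$ hides an absolute constant, and $O(a)$ is a matrix of spectral norm $\lesssim a$. We fix $C_0$ in Lemma 5. Only the constants after that lemma may depend on $C_0$, and we choose $c_0$ last. The hypotheses imply $J\ge1$ and $L^3d4^J\le e^{c_0L}$. Hence $1/L$ and $(J+1)/L$ are as small as we need.

**Induction hypothesis.** Assume that (a) holds up to a time $t_*\le T$, and that $\|D_{t_j}\|\le\rho_j/2$ whenever $t_j\le t_*$. This is true for $t_*=0$. Below, $t\le t_*$ lies in epoch $j$, and we drop the index from $\gamma_j$, $\rho_j$ and $\beta_t$.

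Sections B.1 and B.2 show that the residual varies slowly. Section B.3 deduces a first-order description of a step. Sections B.4 and B.5 use it to close the induction, and Section B.6 proves (c).

### B.1 The growth factor

By (a), $\lambda_{r+1}(Z_t)\le2z_+$. Thus $Z_t$ is a matrix of rank at most $r$ plus a remainder of $\sharp$-norm at most $4dz_+\le\rho$. With (9), this gives

$$\|D_t\|_\sharp\le8\sqrt r\rho,\qquad\|H_t-D_t\|\le8\nu\rho,\qquad\|H_t\|\le2\rho. \tag{14}$$

Define $K_t$ by (4), and let $R_t=I+K_t$. If $\|K_{t-1}\|\le10\rho/\gamma$, which is at most $\gamma/2$, then Lemma 1 gives

$$\|K_t\|\le2\rho+(1-\gamma/2)\|K_{t-1}\|.$$

So the bound $\|K_t\|\le10\rho/\gamma$ persists through the epoch. At the last time of the epoch it improves to $5\rho/\gamma=10\rho_{j+1}/\gamma_{j+1}$. It therefore holds in every epoch.

Let $\zeta_t=U_{t+1}-R_tU_t$. From (12), $\zeta_t=\xi_t+\beta R_{t-1}^{-1}\zeta_{t-1}$ and $\zeta_{-1}=0$. By Lemma 1, (13) and (a),

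$$\|\zeta_t\|\le\omega\sqrt{z_-}/20\le(\omega/3)\,\sigma_d(R_tU_t).$$

Consequently

$$(1-\omega)R_tZ_tR_t\preceq Z_{t+1}\preceq(1+\omega)R_tZ_tR_t. \tag{15}$$

### B.2 The fitted components

Let $\tau$ be either $C_0\rho$ or $C_0\rho/4$. Let $P$ be the spectral projector of $M$ for the eigenvalues above $\tau$, and take $Q,\mathcal P,\mathcal G$ as in Lemma 3. Put

$$M_1=PM,\qquad\mathcal MX=MX+XM,\qquad h_t=\mathcal PH_t.$$

On the range of $\mathcal P$, the operator $\mathcal T=\mathcal G\mathcal M$ is self-adjoint for the inner product $\langle X,\mathcal G^{-1}Y\rangle$. Its spectrum lies in $[\tau/2,1/2]$. With $\mathcal V$ from Lemma 2 in this inner product, define

$$w_t=\max\Big\{\frac{\sqrt{\mathcal V(h_t,h_{t-1})}}\gamma,\ \frac\gamma{12}\|PK_{t-1}\|_F\Big\}.$$

Note that $\|M_1H_t\|_F^2=\|M_1h_t\|_F^2\le\langle h_t,\mathcal Mh_t\rangle$. Lemma 2 therefore gives

$$\|h_t\|_F\le3w_t,\qquad\|h_t-h_{t-1}\|_F\le2\gamma w_t,\qquad\|M_1H_t\|_F\le\gamma w_t. \tag{16}$$

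**Lemma 5.** *There is an absolute constant $C_1$ such that the following holds with $C_0=96(C_1+1)$. Suppose that $\phi\ge0$ and*

$$\delta\|D_t\|_\sharp+\delta\|QM\|_\sharp+d\omega/\rho\le\|h_t\|_F+\phi. \tag{17}$$

*Then $\|\mathcal PD_t\|_F+\gamma^{-1}\|M_1K_t\|_F\lesssim w_t+\phi$. Moreover, with $w_{t+1}$ computed from the same $\gamma$ and $\tau$,*

$$w_{t+1}\le(1-\rho/\gamma)w_t+C_1\phi\rho/\gamma .$$

*Proof.* Write $u=w_t+\phi$, $F_+=K_t$ and $F_-=-K_{t-1}R_{t-1}^{-1}$. By (4) and (15),

$$F_++\beta F_-=H_t,\qquad Z_{t\pm1}=(I+F_\pm)Z_t(I+F_\pm)+O(\omega). \tag{18}$$

After applying $\mathcal P\mathcal S$, an $O(\omega)$ term has Frobenius norm $\lesssim d\omega\lesssim\rho u$. By (9) and (17), $\|\mathcal PD_t\|_F\lesssim u$.

Let $Y=Z_t-M_1=QM-D_t$. For $F\in\{F_+,F_-\}$ we have

$$\|F\|\lesssim\rho/\gamma,\qquad\|PF\|_F\lesssim u/\gamma,\qquad\|Y\|\le\tau+\rho\le\gamma^2,\qquad\|PY\|_F+\delta\|Y\|_\sharp\lesssim u.$$

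Then (11), (10) and (9), respectively, give

$$\|\mathcal P\mathcal S(FY+YF)\|_F\lesssim\gamma u,\quad\|\mathcal P\mathcal S(FYF)\|_F\lesssim\rho u,\quad\|\mathcal P\mathcal S(FM_1F)\|_F\le2\|F\|\|M_1F\|_F. \tag{19}$$

The last bound uses that $FM_1F$ has rank at most $r$.

We next bound $M_1F_\pm$. For $F=F_-$, equation (18) gives

$$h_t-h_{t-1}=\mathcal G(M_1F+FM_1)+\mathcal P\mathcal S\big(FM_1F+FY+YF+FYF+O(\omega)\big).$$

Since $\operatorname{tr}(M_1FM_1F)\ge0$, the first term has Frobenius norm at least $(1-\delta)\sqrt2\|M_1F\|_F\ge\|M_1F\|_F$. Also $2\|F\|\le1/2$. Thus (16) and (19) yield $\|M_1F_-\|_F\lesssim\gamma u$. By (16), the same bound holds for $F_+=H_t-\beta F_-$. This proves the first claim. With (19), it also gives $\|\mathcal P\mathcal S(F_\pm Z_tF_\pm)\|_F\lesssim\rho u$.

Now combine the two signs in (18):

$$(Z_{t+1}-Z_t)+\beta(Z_{t-1}-Z_t)=H_tZ_t+Z_tH_t+F_+Z_tF_++\beta F_-Z_tF_-+O(\omega).$$

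Split the leading term as

$$H_tZ_t+Z_tH_t=\mathcal Mh_t+\mathcal M(QH_tQ)-(H_tD_t+D_tH_t).$$

The middle term is annihilated by $P$ and has $\sharp$-norm at most $4\rho\|QM\|_\sharp$. By (10), (11) and (17), the images of the last two terms under $\mathcal P\mathcal S$ have Frobenius norm $\lesssim\rho u$. Therefore

$$h_{t+1}=h_t-\mathcal Th_t+\beta(h_t-h_{t-1})+N_t,\qquad2\|N_t\|_F\le C_1\rho u,$$

where $C_1$ does not depend on $C_0$. Lemma 2, with $\mu=\tau/2$, gives

$$\frac{\sqrt{\mathcal V(h_{t+1},h_t)}}\gamma\le\Big(1-\frac\tau{24\gamma}\Big)w_t+\frac{C_1\rho}\gamma(w_t+\phi)\le\Big(1-\frac\rho\gamma\Big)w_t+\frac{C_1\rho}\gamma\phi .$$

Finally, (4) gives $\|PK_t\|_F\le\|h_t\|_F+(1-\gamma/2)\|PK_{t-1}\|_F$. Hence $\frac\gamma{12}\|PK_t\|_F\le(1-\gamma/4)w_t\le(1-\rho/\gamma)w_t$. ∎

As long as (17) has held with a fixed $\phi$ since the start of the epoch, Lemma 5 gives

$$w_t\le(1-\rho/\gamma)^{t-t_j}w_{t_j}+C_1\phi. \tag{20}$$

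Crudely, $w_{t_j}\lesssim\sqrt d\,2^J$, so $w_{t_j}\le e^{c_0L}$. For $t\in\{t_{j+1}-1,t_{j+1}\}$, the first term of (20) is therefore at most

$$2e^{-L}e^{c_0L}\le z_-^2\le\min\{z_+,\nu\rho_J\}. \tag{21}$$

By (13) and (14), condition (17) holds for both thresholds with $\phi=(2C_0+9)\nu\rho$. We use this twice.

First take the lower threshold. By (20) and (21), $w_{t_{j+1}}\lesssim\nu\rho$, with a constant that does not depend on earlier epochs. This threshold is the upper threshold of epoch $j+1$, and halving $\gamma$ multiplies $w$ by at most $3$.

Hence, for the upper threshold, every epoch starts with $w_{t_j}\lesssim\nu\rho$. In epoch $0$ this is trivial because $P=0$. Applying (20) again gives $w_t\lesssim\nu\rho$ throughout the epoch.

From now on $\tau=C_0\rho$. Lemma 5 and $\|Y\|\|K_t\|\lesssim\rho^2/\gamma=\nu\gamma\rho$ give

$$\|\mathcal PD_t\|_F\lesssim\nu\rho,\qquad\|Z_tK_t\|\lesssim\nu\gamma\rho,\qquad\|K_tZ_tK_t\|\lesssim\nu\rho^2. \tag{22}$$

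With (15), we get $\|D_{t+1}-D_t\|\lesssim\nu\gamma\rho$. Also $\|U_{t+1}-U_t\|\le\|K_tZ_tK_t\|^{1/2}+\|\zeta_t\|\lesssim\rho/L$. These are the last two claims of (b).

### B.3 A first-order description of one step

Define

$$\chi(x)=\min(x,2\tau),\qquad g(x)=\frac x{1+2x/\gamma},\qquad\pi_t=\frac\rho\gamma\big(\nu+\beta^{t-t_j+1}\big).$$

We will use $\sum_{t\in I_j}\pi_t\le2/L$, $\ \rho^2/\gamma^2\le\pi_t$ and $\omega\le\rho\pi_t$.

**Lemma 6.** *We have $K_t=D_t/\gamma+O(\pi_t)$. Moreover, there is a matrix $\Phi_t=I+\chi(M)/\gamma+E_t$, with $\|E_t\|\lesssim\pi_t$, such that*

$$(1-\omega)\Phi_tg(Z_t)\Phi_t^\top\preceq Z_{t+1}\preceq(1+\omega)\Phi_tZ_t\Phi_t^\top. \tag{23}$$

*Proof.* For $t\ge t_j-1$, let $e_t=\gamma K_t-D_t$. Equation (4), the bounds (14) and the increment bound in (b) give

$$e_t=\beta e_{t-1}+\gamma(H_t-D_t)+\beta(D_{t-1}-D_t)+O(\gamma\|K_{t-1}\|^2)=\beta e_{t-1}+O(\nu\gamma\rho).$$

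Since $e_{t_j-1}=O(\rho)$, the first claim follows.

Let $\bar Z=M_1+QZ_tQ=Z_t+\mathcal PD_t$. Since $0\preceq QZ_tQ\preceq2\tau I$, we have $\chi(M)-\chi(\bar Z)=QD_tQ$. Expanding in the eigenbases of $Z_t$ and $\bar Z$ shows that $\|\chi(Z_t)-\chi(\bar Z)\|_F\le\|Z_t-\bar Z\|_F$, because $\chi$ is 1-Lipschitz. By (22),

$$K_t=\big(\chi(M)-\chi(Z_t)\big)/\gamma+O(\pi_t).$$

So $\Phi_t:=R_t(I+2\chi(Z_t)/\gamma)^{1/2}$ has the stated form, and

$$R_tZ_tR_t=\Phi_t\,Z_t(I+2\chi(Z_t)/\gamma)^{-1}\,\Phi_t^\top .$$

The middle factor lies between $g(Z_t)$ and $Z_t$. Now apply (15). ∎

Summing over the epochs and using that $(J+1)/L$ is small, we obtain

$$\sum_{t\le t_*}\big(\|E_t\|+\omega\big)\le\tfrac1{10}. \tag{24}$$

### B.4 The small singular values

**Lemma 7.** *We have $\lambda_{\min}(Z_{t+1})\ge z_-/8$ and $\lambda_i(Z_{t+1})\le2z_+e^{2\lambda_is_{t+1}}$ for every $i$.*

*Proof.* Let $y_\ell=1/\lambda_{\min}(Z_\ell)$. The smallest singular value of $\Phi_\ell$ is at least $1-\|E_\ell\|$, so (23) gives

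$$y_{\ell+1}\le\frac{y_\ell+2/(1-\beta_\ell)}{(1-\omega)(1-\|E_\ell\|)^2}.$$

By (24) and (13), $y_{t+1}\le2(1/z_-+2s_{t+1})\le8/z_-$.

For the second claim, let $\mathcal W$ be the span of the first $i-1$ eigenvectors of $M$. Consider the recursion $x_{\ell+1}=\Phi_\ell x_\ell/(1+\chi(\lambda_i)/\gamma)$, where $\chi$ and $\gamma$ belong to the epoch of $\ell$. Without $E_\ell$, this map preserves $\mathcal W$ and $\mathcal W^\perp$. It does not decrease norms on $\mathcal W$, and does not increase them on $\mathcal W^\perp$.

The starting vectors for which $x_{t+1}\perp\mathcal W$ form a subspace of codimension at most $i-1$. For such a vector, put $b=\max_{\ell\le t+1}|x_\ell|$. Summing forward with (24), every $\mathcal W^\perp$-component has norm at most $|x_0|+b/10$. Summing backward from time $t+1$, every $\mathcal W$-component has norm at most $b/10$. Thus $b\le\frac54|x_0|$, and

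$$\sigma_i(\Phi_t\cdots\Phi_0)\le\tfrac54e^{\lambda_is_{t+1}}.$$

The upper bound in (23) finishes the proof, since $\frac{25}{16}e^{1/10}<2$. ∎

### B.5 The components being learned

**Lemma 8 (growth).** *We have $QD_tQ\preceq(\rho/2+C\rho/L)I$. At $t=t_{j+1}-1$, we have $QD_tQ\preceq(\rho/20+C\rho/L)I$.*

*Proof.* Suppose that $Z_t\succeq b\Gamma$, where $\Gamma=\chi(M)-\theta I$, $\ 0<b\le1$ and $0\le\theta\le\rho$. The function $g$ is operator monotone on $(-\gamma/2,\infty)$, so

$$g(Z_t)\succeq g(b\Gamma)=b\Gamma-2b^2\Gamma^2/\gamma+O(b\rho^3/\gamma^2).$$

Inserting this into (23) gives

$$Z_{t+1}\succeq b\Gamma+\frac{2b}\gamma\big(\chi(M)\Gamma-b\Gamma^2\big)-Cb\rho\pi_tI .$$

Here $\chi(M)\Gamma-b\Gamma^2=(1-b)\Gamma^2+\theta\Gamma\succeq\theta\Gamma$. Hence $Z_{t+1}\succeq b'(\chi(M)-\theta'I)$, with

$$b'=\min\{1,\ b(1+2\theta/\gamma)\},\qquad\theta'=\theta+C\rho\pi_t .$$

Capping $b'$ at $1$ is allowed because $Z_{t+1}\succeq0$. Over an epoch, $\theta$ increases by at most $2C\rho/L$. Whenever $b=1$, the bound says that $QD_tQ\preceq\theta I$.

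At time $t_j$ we may start from $(b,\theta)=(1,\rho/2)$, since $\|D_{t_j}\|\le\rho/2$ and $M\succeq\chi(M)$. This proves the first claim.

By (a), we may also start from $(b,\theta)=(z_-/8,\rho/20)$. Since $(1+\frac\rho{10\gamma})^{|I_j|-1}\ge e^{L/20}\ge8/z_-$, we have $b=1$ at time $t_{j+1}-1$. This proves the second claim. ∎

**Lemma 9 (overshoot).** *Let $X_t=-QD_tQ$ and $x_t=\max\{0,\lambda_{\max}(X_t)\}$. Then $x_t\le x_{t_j}+C\rho/L$. At $t=t_{j+1}-1$, we have $x_t\le C\rho/L$.*

*Proof.* By (22), $Z_tQ=QM+X_t+O(\nu\rho)$. With Lemma 6, this gives

$$QK_tZ_tQ=-X_t(QM+X_t)/\gamma+O(\rho\pi_t).$$

By (15) and (22), it follows that

$$X_{t+1}=X_t-\frac{X_tQM+QMX_t+2X_t^2}\gamma+O(\rho\pi_t)=\Big(I-\frac{QM}\gamma\Big)g(X_t)\Big(I-\frac{QM}\gamma\Big)+O(\rho\pi_t).$$

Thus $x_{t+1}\le g(x_t)+C\rho\pi_t$. On $[0,\infty)$, the function $g$ is increasing and 1-Lipschitz, and its $\ell$-th iterate is $x/(1+2\ell x/\gamma)$. Therefore

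$$x_t\le\min\Big\{x_{t_j},\ \frac\gamma{2(t-t_j)}\Big\}+\frac{2C\rho}L .$$

At $t=t_{j+1}-1$, the minimum is at most $\rho/L$. ∎

We can now close the induction. Lemmas 8 and 9, together with (22) and the increment bound, give $\|D_{t+1}\|\le\rho/2+C\rho/L\le\rho$. If $t+1=t_{j+1}$, they give

$$\|D_{t+1}\|\le\rho/20+C\rho/L\le\rho/8=\rho_{j+1}/2.$$

Lemma 7 supplies the rest of (a).

For the first claim of (b), note that $x_0\le z_+\le\rho_0/L$. The second part of Lemma 9, with (22) and the increment bound, gives $D_{t_{j+1}}\succeq-(C\rho_j/L)I$. This constant does not depend on earlier epochs. The first part of Lemma 9 and (22) extend the bound through the next epoch.

### B.6 The last epoch

In epoch $J$, $P$ projects onto the range of $M$, so $QM=0$. Write $Z_t$ in blocks according to $P$ and $Q$. Then $Z_{11}\succeq\rho I$ and $\|Z_{12}\|_F\le\|\mathcal PD_t\|_F\le\rho$.

Let $\Sigma=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$. Block elimination turns $Z_t$ into $\operatorname{diag}(Z_{11},\Sigma)$ by congruence with a matrix of norm at most $2$. By (a), the $(r+1)$-st eigenvalue of the result is at most $8z_+<\rho$. All $r$ eigenvalues of $Z_{11}$ exceed this, so $\|\Sigma\|\le8z_+$. It follows that $\operatorname{tr}Z_{22}\le8dz_++\|\mathcal PD_t\|_F$, which is trivially true if $r=d$.

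Since $D_t=\mathcal PD_t-QZ_tQ$, we get from (9) that

$$\|D_t\|_\sharp\le4\|\mathcal PD_t\|_F+16dz_+\le4\|h_t\|_F+4\delta\|D_t\|_\sharp+16dz_+ .$$

Hence $\|D_t\|_\sharp\le8\|h_t\|_F+32dz_+$. So (17) holds throughout epoch $J$ with $\phi=d(z_++\omega/\rho_J)$. By (20) and (21), $w_T\lesssim\phi$, and then $\|D_T\|_F\lesssim\phi$. This proves (c), and with it Proposition 2 and Theorem 1. ∎

## C Proof of Theorem 2

Rescale so that $\eta=1$, and choose $J$ and $T$ as in the deduction of Theorem 1. We will apply Proposition 2 to $U$, with $M=\Lambda$, $d=r$ and $\mathcal S$ the identity.

Set $c'=c_0/3$ and $\Pi=\alpha^{-1/100}$. If the constant in the lower bound on $L$ is large enough, then $\Pi$ exceeds each of the finitely many fixed polynomials in $L,n,\kappa,1/p$ that occur below.

**Initialization.** By rotation invariance, the entries of $(U_0,B_0)$ are independent $N(0,\alpha^2\sigma_1/2)$ variables. By Lemma 4, with probability at least $1-p$,

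$$\|U_0\|_F^2+|B_0|^2\le\Pi\alpha^2,\qquad z_-\ge\alpha^2/\Pi\ge e^{-c_0L}.$$

We work on this event. We prove by induction that $\|U_t\|\le1$ and $|B_t|^2\le\Pi^3\alpha^2$ for all $t\le T$. Suppose that this holds up to a time $t<T$.

**The variable $U$.** By (8), $U$ obeys (12) with $\|\xi_\ell\|\lesssim|B_\ell|^2\le\Pi^3\alpha^2$ for $\ell\le t$. Replace all later forces by zero, which does not change $U_0,\dots,U_{t+1}$. Then (13) holds with $\omega=\Pi^5\alpha$. So Proposition 2 applies to these iterates, and in particular $\|U_{t+1}\|\le1$.

**The variable $B$.** Let $C_2$ be the constant in Proposition 2(b). For $\ell\le t$ in epoch $j$, define

$$\mathcal D_\ell B=\big((D_\ell+C_2\rho_jL^{-1}I)B^0,\,0,\,0\big),\qquad\mathcal T_\ell=\mathcal C_{U_\ell}^*\mathcal C_{U_\ell}+\mathcal D_\ell .$$

Both summands of $\mathcal T_\ell$ are positive semidefinite. Since $\|\mathcal C_U\|\le\sqrt2\|U\|$ and $\|Z_\ell\|\le2\nu$, we also have $\|\mathcal T_\ell\|\le1/2$. Using (8) and $|B_\ell|\le\rho_J/L$, we obtain

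$$B_{\ell+1}=B_\ell-\mathcal T_\ell B_\ell+\beta_\ell(B_\ell-B_{\ell-1})+N_\ell,\qquad|N_\ell|\lesssim(\rho_j/L+\sigma_{r+1})|B_\ell| .$$

Let $\mathcal V_\ell$ be the form of Lemma 2 for $\gamma_j$ and $\mathcal T_\ell$, with $\mu=0$. That lemma gives

$$\mathcal V_\ell(B_{\ell+1},B_\ell)\le\exp\Big(\frac{C\rho_j}{L\gamma_j}+\frac{C\sigma_{r+1}}{\gamma_j}\Big)\mathcal V_\ell(B_\ell,B_{\ell-1}). \tag{25}$$

For $\ell<t$, we must also pass from $\mathcal V_\ell$ to $\mathcal V_{\ell+1}$. The operator enters $\mathcal V(x,y)$ only through $2\langle x,\mathcal Ty\rangle$. By Lemma 2,

$$|\mathcal C_{U_\ell}x|,\ |\mathcal C_{U_\ell}y|\le\sqrt{\mathcal V_\ell(x,y)},\qquad|x|,\ |y|\le2\sqrt{\mathcal V_\ell(x,y)}/\gamma_j .$$

Let $a=\|\mathcal C_{U_{\ell+1}}-\mathcal C_{U_\ell}\|$, so that $a\lesssim\rho_j/L$ by Proposition 2(b). Changing the operator multiplies the form by at most

$$1+C\Big(\frac a{\gamma_j}+\frac{a^2+\|\mathcal D_{\ell+1}-\mathcal D_\ell\|}{\gamma_j^2}\Big).$$

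Within an epoch, $\|\mathcal D_{\ell+1}-\mathcal D_\ell\|\lesssim\nu\gamma_j\rho_j$, so this factor is at most $1+C\rho_j/(L\gamma_j)$. At an epoch boundary it is at most an absolute constant, and halving $\gamma$ costs a further factor of $2$.

Recall that $|I_j|\rho_j/(L\gamma_j)=1$, and note that $\mathcal V_0(B_0,B_0)\le2|B_0|^2$. Multiplying these factors with (25) and using Lemma 2 once more, we find

$$|B_{t+1}|^2\le C^{J+1}e^{C\sigma_{r+1}s_T}|B_0|^2 .$$

The factor $C^{J+1}$ is polynomial in $\kappa$, so it is at most $\Pi$. Since $s_T\le\frac43L/\rho_J\lesssim L/\sigma_r$, the exponential is at most $\Pi$ when $c$ is small enough. Hence $|B_{t+1}|^2\le\Pi^3\alpha^2$, which closes the induction.

**Conclusion.** Proposition 2(c) now gives $\|D_T\|_F\le\Pi^6\alpha$. By (7),

$$\|W_{1,T}W_{2,T}^\top-A_r\|_F\le\|D_T\|_F+C|B_T|\le2\Pi^6\alpha\le\sqrt\alpha\,\sigma_1 .$$

The last step uses $\sigma_1\ge1/(4L^2)$ in the rescaled variables. The resulting bound is invariant under the rescaling, which proves the theorem. ∎
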